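# An iterated-logarithm threshold for order determination in functional structural equation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the population conditional covariance operators of a functional structural equation model reveal its directional order. The model is additive and nonlinear, and its errors are Gaussian with injective covariance operators. Let $F(q)$ be the sum, over the nodes, of the $q$ largest signal-to-noise ratios. Let $\rho=\limsup_q F(q)/\log^* q$, where $\log^*$ is the iterated logarithm, and let $G$ be twice the Kullback–Leibler gap between the true orders and the best wrong order. If $\rho<G$, an averaged canonical-correlation score recovers a true order of any directed acyclic graph. Conversely, for every $c>0$ we construct a two-node Gaussian-kernel model with $\rho=G=c$ in which cause and effect have the same covariance operator and the same conditional covariance operator. No function of these operators can orient both this model and its mirror image. The threshold is therefore exact, including its constant and its boundary case.

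**KEYWORDS**

canonical correlation, conditional covariance operator, directed acyclic graph, functional data, iterated logarithm, lower bound

## 1 | INTRODUCTION

In studies such as brain effective connectivity analysis, each node of a network is observed as a curve, and the goal is to learn which curves drive which. Lee and Li (2022) proposed a nonlinear structural equation model with Gaussian errors for this purpose. They rank candidate orders by a truncated log-determinant of conditional covariance operators. Their Theorem 1 shows that the true orders win, provided that all regressions, in every order, involve only finite-dimensional effective subspaces and satisfy some further conditions. This leaves open how much infinite-dimensional dependence any score built from these operators can tolerate.

In this article, we give an exact answer. Let $\log^*q$ be the number of times the natural logarithm must be applied to $q$ to obtain a value at most one. We compare the growth rate $\rho$ of the cumulative signal-to-noise ratio on the $\log^*$ scale with a Kullback–Leibler gap $G$. Throughout, the edges are nonlinear and the Gaussian errors have injective covariance operators.

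Our main result is a lower bound. For any $c>0$ and any injective covariance operator $\Gamma$, we construct a Gaussian-kernel model $X_1\to X_2$ with $\rho=G=c$. Both nodes have covariance $\Gamma$, and the two directions of regression have identical residual covariance operators. The $q$ largest signal-to-noise ratios sum to at most $c\log^*q$ for every $q\ge2$. We also prove the matching positive result: for any number of nodes, one explicit score recovers the order whenever $\rho<G$.

These results are related to three lines of research: additive noise models, directed graphs for functional data, and information theory.

For scalar variables, identification through nonlinearity is due to Hoyer et al. (2009) and Peters et al. (2014). Bühlmann et al. (2014) showed that residual variances suffice in the Gaussian additive model, and Jakobsen et al. (2022) analysed the corresponding score gaps for trees. Göbler et al. (2025) treated vector-valued nodes. Schultheiss and Bühlmann (2023) showed that Gaussian scoring can fail when the errors are not Gaussian. In our example the model is correctly specified, and the failure applies to every score based on the operators.

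For functional data, Yang et al. (2024) used linearity and non-Gaussianity. The work closest to ours, apart from Lee and Li (2022), is Li and Tan (2026). They recover an order from conditional covariance operators under the assumption that the norms of these operators are suitably ordered along the graph. Both of these papers give sufficient conditions. Our positive result needs neither an effective subspace nor a comparison of scales between nodes, and our lower bound shows that its inequality cannot be relaxed.

Our proofs borrow several tools. The construction combines compression by extreme coordinates (No & Weissman, 2016) with orthogonal and flash signalling (Verdú, 1990, 2002). The positive result uses a second-moment calculation familiar from randomized Gaussian shifts (Shamov, 2016), and the modular encoding of sums due to Körner and Marton (1979). Its averaging over a tower of scales resembles entropy proofs of the regularity lemma (Tao, 2006). To our knowledge, the threshold and both of its matching bounds are new.

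Section 2 sets up the model. Section 3 presents the score and its guarantee, and Section 4 the lower bound. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 | MODEL

We start with an example showing how infinite dimension can hide a nonlinearity. We then define the model and the two quantities that govern the threshold.

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space.

**Example 1** Let $\{e_m\}$ be an orthonormal basis of $\mathcal H$, and let $\lambda_1\ge\lambda_2\ge\cdots>0$ be summable. With independent standard normal variables $Z_m$ and $\xi_m$, put

$$W_1=\xi_1,\quad W_2=\xi_2,\quad W_3=\frac{Z_1Z_2+\xi_3}{\sqrt2},\quad W_{m+1}=\frac{Z_m+\xi_{m+1}}{\sqrt2}\quad(m\ge3).$$

Then $X_1=\sum_m\sqrt{\lambda_m}Z_me_m$ and $X_2=\sum_m\sqrt{\lambda_m}W_me_m$ have the same covariance. In both directions of regression, the residual covariance is diagonal with entries $\lambda_1,\lambda_2,\lambda_3/2,\lambda_4/2,\ldots$.

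The nonlinear coordinate $W_3$ does not help to predict the mean of $X_1$. This loss is made up by $W_4$, whose role is taken over by $W_5$, and so on without end. The example uses infinitely many directions with signal-to-noise ratio one, and its regression function is unbounded. We ask how little signal such a scheme needs.

Let $\kappa$ be a positive definite kernel on $\mathcal H$, with reproducing kernel Hilbert space $\mathscr H$.

**Definition 1** (Lee & Li, 2022) The $\mathcal H$-valued elements $X_1,\ldots,X_p$ follow a functional structural equation model on a directed acyclic graph if

$$X_i=\sum_{j\in\mathrm{pa}(i)}f_{ij}(X_j)+\varepsilon_i,\qquad f_{ij}(x)=B_{ij}^*\kappa(\cdot,x).$$

Here each $B_{ij}:\mathcal H\to\mathscr H$ is Hilbert–Schmidt, and the errors $\varepsilon_i\sim N(0,\Gamma_{\varepsilon_i})$ are independent.

**Assumption 1** The kernel is continuous, and $E\kappa(X_i,X_i)<\infty$ for all $i$. Every $\Gamma_{\varepsilon_i}$ is injective. No $f_{ij}$ with $j\in\mathrm{pa}(i)$ is affine.

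The first part holds for the Gaussian kernel $\kappa(x,y)=\exp(-\gamma\|x-y\|^2)$, $\gamma>0$. It makes each $f_{ij}$ continuous and each $X_i$ square integrable. The second part excludes noise-free directions.

For a set $A$ of nodes, let $\Pi_A$ be the $L^2$ projection onto the closed span of the constants and the variables $\phi(X_j)$, with $\phi\in\mathscr H$ and $j\in A$. For $i\notin A$, define the residual $R_{i|A}$ and the conditional covariance operator by

$$\langle v,R_{i|A}\rangle=\langle v,X_i\rangle-\Pi_A\langle v,X_i\rangle\quad(v\in\mathcal H),\qquad \Gamma_{i|A}=\operatorname{cov}(R_{i|A}).$$

Write $\Gamma_i=\Gamma_{i|\emptyset}$. After centring, this agrees with the definition of Lee and Li (2022) whenever their regression operator exists. It is always the limit of their ridge-regularized population operator as the ridge tends to zero.

An order $\sigma$ is *true* if every parent precedes its children. Let $\mathfrak S^0$ be the set of true orders, and let $A_i=A_i(\sigma)$ be the set of nodes preceding $i$ in $\sigma$. We write $\mathcal L$ for the law of a random element and $\mathrm{KL}$ for the Kullback–Leibler divergence.

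**Definition 2** The signal-to-noise ratios of node $i$ are

$$s_{i,m}=\sup_{V\subset\mathcal H,\ \dim V=m}\ \inf_{0\ne v\in V}\frac{\operatorname{var}\langle v,X_i-\varepsilon_i\rangle}{\operatorname{var}\langle v,\varepsilon_i\rangle},\qquad m\ge1.$$

The cumulative ratio and the *signal rate* are

$$F(q)=\sum_{i=1}^p\sum_{m\le q}s_{i,m},\qquad \rho=\limsup_{q\to\infty}\frac{F(q)}{\log^*q}.$$

The *gap* is $G=\min_{\sigma\notin\mathfrak S^0}G(\sigma)$, with $\min\emptyset=\infty$, where

$$G(\sigma)=2\sum_{i=1}^p\mathrm{KL}\big\{\mathcal L(R_{i|A_i},X_{A_i})\,\big\|\,N(0,\Gamma_{i|A_i})\otimes\mathcal L(X_{A_i})\big\}.$$

Thus $G(\sigma)$ measures how far the residuals under $\sigma$ are from being Gaussian and independent of their predictors. In finite dimension, the chain rule for entropy gives

$$G(\sigma)=\sum_i\log\det\Gamma_{i|A_i}-\sum_i\log\det\Gamma_{\varepsilon_i}.$$

Up to normalization, this is the separation used by Bühlmann et al. (2014). In infinite dimension, $G(\sigma)$ need not be visible in the operators.

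## 3 | ORDER DETERMINATION BELOW THE THRESHOLD

In this section, we define a score from the conditional covariance operators, state its guarantee, and describe the two results on which the guarantee rests.

### 3.1 | Score function

The score of Lee and Li (2022) is $S(\sigma;q)=\sum_i\sum_{m\le q}\log\lambda_m(\Gamma_{i|A_i})$, where $\lambda_m(\cdot)$ denotes the $m$th largest eigenvalue. We instead retain the $q$ most predictable directions at each node:

$$T(\sigma;q)=\sum_{i=1}^p\ \inf_{v_1,\ldots,v_q}\log\frac{\det(\langle v_a,\Gamma_{i|A_i}v_b\rangle)_{a,b\le q}}{\det(\langle v_a,\Gamma_iv_b\rangle)_{a,b\le q}}.\tag{1}$$

The infimum runs over linearly independent elements of $\mathcal H$. This is a canonical-correlation version of the log-determinant. We average it along a rapidly growing sequence:

$$q_1=3,\qquad q_{k+1}=2^{q_k^2},\qquad \bar T_K(\sigma)=\frac1K\sum_{k=1}^KT(\sigma;q_k).$$

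**Theorem 1** *Suppose Assumption 1 holds and $\rho<\infty$. All true orders have the same score $\bar T_K$. For $\sigma^0\in\mathfrak S^0$ and $\sigma\notin\mathfrak S^0$, we have $G(\sigma)>0$ and*

$$\liminf_{K\to\infty}\{\bar T_K(\sigma)-\bar T_K(\sigma^0)\}\ge G(\sigma)-\rho.\tag{2}$$

*Hence, if $\rho<G$, the minimizers of $\bar T_K$ are exactly the true orders for all large $K$. In particular, this holds whenever $F(q)=o(\log^*q)$.*

The model displayed after Theorem 1 of Lee and Li (2022) has finitely many nonzero ratios $s_{i,m}$, all finite, so it has $\rho=0$. Theorem 1 above permits infinitely many active directions and even an infinite total signal-to-noise ratio. It imposes no condition on the regressions under wrong orders.

### 3.2 | An information bound

Write $\mathrm I(\cdot\,;\cdot)$ for mutual information. For a random vector $Z$, let $\mathcal N(Z)$ be twice the divergence of its law from the Gaussian law with the same mean and covariance. The next lemma says that very weak directions cannot convey a short message, even if their total signal is infinite.

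**Lemma 1** *Suppose Assumption 1 holds, $\rho<\infty$, and $(1,\ldots,p)$ is a true order. There is a sequence $\omega_M\to0$ for which the following holds for all large $M$. Let $Q$ be a function of $(X_1,\ldots,X_{i-1})$ with at most $\exp\{(\log M)^{3/4}\}$ values. Let $Z=(\langle v_a,X_i\rangle)_{a\le d}$, where the $v_a$ are linearly independent and $d\le M$. Then*

$$2\,\mathrm I(Q;X_i)+\mathcal N(Z)\le\sum_{m\le2M}\log(1+s_{i,m})+\omega_M.$$

The regressions that enter $T(\sigma;q)$ can be summarized by messages with $\exp\{O(q\log q)\}$ values. Applying Lemma 1 to these messages gives the following bound, in which

$$\Phi(q)=\sum_{i=1}^p\sum_{m\le q}\log(1+s_{i,m}).$$

**Proposition 1** *Suppose Assumption 1 holds and $\rho<\infty$. For every order $\sigma$, the operators $\Gamma_{i|A_i}$ are injective, every $T(\sigma;q)$ is finite, and*

$$\liminf_{k\to\infty}\{T(\sigma;q_k)+\Phi(q_{k+1})\}\ge G(\sigma).$$

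A true order has score $-\Phi(q_k)$. Thus, up to a vanishing error, a wrong order can offset its gap only with the signal ranked between $q_k$ and $q_{k+1}$. Each such range is about one unit long on the $\log^*$ scale.

## 4 | LOWER BOUND

We now show that all of this signal can be put to use. We first state the example and the resulting threshold, and then present the building block of the construction.

### 4.1 | A model with symmetric operators

**Theorem 2** *Let $\kappa$ be a Gaussian kernel, let $\Gamma$ be any injective, positive, trace-class operator on $\mathcal H$, and let $c>0$. There is a model $X_1\to X_2$ satisfying Definition 1 and Assumption 1, with $\|B_{21}\|_{\mathrm{HS}}\le1$, such that:*

*(a) $\Gamma_1=\Gamma_2=\Gamma$, $\Gamma_{1|2}=\Gamma_{2|1}$, and $X_1$ and $X_2$ are uncorrelated;*

*(b) $F(q)\le c\log^*q$ for every $q\ge2$;*

*(c) $\rho=G=c$.*

For instance, $X_1$ may be Brownian motion in $L^2[0,1]$. The regression function is bounded and Lipschitz, and (b) implies $\sum_m s_{2,m}^{\,r}<\infty$ for every $r>1$. Nevertheless, both orders have the same value of $S(\sigma;q)$ for every $q$. The separation constant $\theta_q$ of Lee and Li (2022) is therefore identically zero. Parts (a) and (c) also show that (2) can hold with equality.

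Exchanging the node labels reverses the edge and preserves all the operators in (a). This yields the exact threshold.

**Theorem 3** *Fix a Gaussian kernel, $p\ge2$, $c\ge0$ and $g>0$. Consider the $p$-node models satisfying Assumption 1 with $\rho\le c$ and $G\ge g$. There is a function of the array $(\Gamma_{i|A})_{i,\,A\not\ni i}$ that returns a true order for every such model if and only if $c<g$.*

### 4.2 | The building block

Let $Z=(Z_m)_{m\ge1}$ have independent standard normal coordinates. For a finite or infinite vector $u$ of functions of $Z$, and independent standard normal noise $\xi$ of the same length, put

$$r_m(u)=E\big[\{E(Z_m\mid u+\xi)\}^2\big].$$

This is the variance of $Z_m$ explained in the reverse direction. A *flip* changes the signs of finitely many coordinates of $Z$.

**Lemma 2** *Fix $c>0$. There is a constant $C_c$ such that the following holds for all large integers $D$ and all $a\in[c/2,c]$. Put $n=D^2$ and $n'=(2D)^D$, and let $I$ and $J$ be disjoint index sets of sizes $n$ and $2n+2$. There are $\mathbb R^{n'}$-valued functions $U^t$ of $Z_{I\cup J}$, depending $L^2$-continuously on $t\in[0,1]^I$, such that:*

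*(a) $E\{U^t(U^t)^{\mathsf T}\}=(a/n')\,\mathrm{Id}$;*

*(b) if $t_m=1$, then $r_m(U^t)\ge(a/n)\{1-C_c(\log D)^{-1/2}\}$;*

*(c) flipping any one coordinate in $I$ permutes the coordinates of $U^t$, and some flip within $J$ negates $U^t$;*

*(d) if $m\in J$, or if $m\in I$ and $t_m=0$, then flipping $Z_m$ together with a suitable other coordinate in $J$ leaves $U^t$ unchanged.*

*The identities in (c) and (d) hold almost surely.*

Thus a total signal $a$, spread evenly over $n'$ coordinates, can explain a total variance of nearly $a$ in only $n$ coordinates. We chain these maps as in Example 1. The dimensions grow as a tower, while each level uses total signal at most $c$. The parameter $t$ lets us match the two residual covariances exactly.

## 5 | DISCUSSIONS

All results here concern population operators, as does Theorem 1 of Lee and Li (2022). We give no sample-size guarantee. The score $\bar T_K$ serves to locate the threshold and is not proposed as a practical algorithm.

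The lower bound concerns rules that use only the operators $\Gamma_{i|A}$. The model in Theorem 2 and its mirror image have different joint laws, because the gap is positive. Methods that examine the distribution of the residuals are therefore not excluded.

We defined the residuals by projection and did not impose the range condition in Assumption 2 of Lee and Li (2022). In Theorem 2, the causal regression has the Hilbert–Schmidt form of Definition 1, but we make no such claim for the reverse regression. In the other direction, Theorem 1 does not cover a signal with $s_{i,1}=\infty$, even if that signal has finite rank.

## APPENDIX

We write $H$ for entropy, $h$ for differential entropy, and $\|u\|_2=(E\|u\|^2)^{1/2}$. We use the chain rule, data processing and Pinsker's inequality, together with three standard facts.

- On a Polish space, $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence. It is also the limit of its restrictions to increasing $\sigma$-fields that generate the Borel sets (see Polyanskiy & Wu, 2025).
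- Translating $N(\mu,\Sigma)$ by $\Sigma v$ gives an equivalent measure with density $\exp(\langle v,x-\mu\rangle-\langle v,\Sigma v\rangle/2)$ (Bogachev, 1998).
- Every continuous map of $[0,1]^{\mathbb N}$, with the product topology, into itself has a fixed point (the Schauder–Tychonoff theorem).

### S1 | Proof of Lemma 1

Write $s_m=s_{i,m}$, and let $C$ denote constants depending only on the model. Since $\rho<\infty$, we have $F(n)\le C\log\log n$ for $n\ge16$. Also $s_m\le F(m)/m$. Consequently, for $n\ge1$ and $M\ge16$,

$$\sum_{m>n}s_m^2\le Cn^{-1/2},\qquad \sum_{m>M}\frac{s_m}{\log m}\le\sum_{j\ge0}\frac{F(M^{2^{j+1}})}{2^j\log M}\le C\frac{\log\log M}{\log M}.\tag{3}$$

*Step 1: coordinates.* Let $\mathcal E$ be the completion of $\mathcal H$ in the norm $\langle v,\Gamma_{\varepsilon_i}v\rangle^{1/2}$. Since $s_1<\infty$, the maps

$$\xi(v)=\langle v,\varepsilon_i\rangle,\qquad u(v)=\langle v,X_i-\varepsilon_i-EX_i\rangle$$

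extend continuously from $\mathcal E$ to $L^2$. The max–min values of the covariance operator of $u$ on $\mathcal E$ are the $s_m$, which tend to zero. This operator is therefore compact, with eigenvalues $s_m$.

Let $\mathcal E_0$ be spanned by $v_1,\ldots,v_d$ and the eigenvectors for the nonzero values among $s_1,\ldots,s_M$. Its dimension is at most $2M$. Evaluating $u+\xi$ on an orthonormal basis of $\mathcal E_0$ gives a vector $W_0=u_0+\xi_0$.

Next diagonalize the compression of the covariance operator to $\mathcal E_0^\perp$. Directions with eigenvalue zero carry only independent noise and can be discarded. The others give coordinates $W_m=u_m+\xi_m$, which we number from $M+1$. The $u_m$ are centred and uncorrelated, and $Eu_m^2\le s_m$ by the min–max principle. Hence $\mathrm I(Q;X_i)$ is the supremum of $\mathrm I(Q;W_0,W_*)$ over the finite blocks $W_*=u_*+\xi_*=(W_m)_{M<m\le M'}$. Fix such a block. None of the bounds below depends on $M'$.

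*Step 2: replacing the block by noise.* Define the event

$$\mathcal A=\Big\{\frac{\|u_0\|^2}{\log M}+\sum_{m>M}\frac{u_m^2}{\log m}\le\frac1{16}\Big\}.$$

Since $E\|u_0\|^2\le F(2M)$, Markov's inequality and (3) give $P(\mathcal A^c)\le C\log\log M/\log M$.

Let primes denote an independent copy of $(Q,u)$, and put $\Lambda=\langle u_*,u_*'\rangle$. On $\mathcal A\cap\mathcal A'$, the terms of $\Lambda$ with index at most $n$ sum to at most $(\log n)/16$, by the Cauchy–Schwarz inequality. The sum of the other terms has second moment at most $\sum_{m>n}s_m^2$. Thus

$$P\{\mathcal A\cap\mathcal A',\ \Lambda>1+(\log n)/16\}\le Cn^{-1/2}\qquad(n\ge1).$$

It follows that $E(e^{2\Lambda};\mathcal A\cap\mathcal A')\le C$. We also have $E\Lambda^2\le CM^{-1/2}$ and $|e^\Lambda-1|\le|\Lambda|(1+e^\Lambda)$. Therefore

$$E(|e^\Lambda-1|;\mathcal A\cap\mathcal A')\le CM^{-1/4}.$$

Let $\delta$ be the total variation distance between the laws of $(Q,W_0,W_*)$ and $(Q,W_0,\xi_*)$. Take densities with respect to the product of counting measure and standard Gaussian measure. With $L_b(y)=\exp(\langle b,y\rangle-\|b\|^2/2)$, the event $\mathcal A$ contributes

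$$\varphi(a,w,y)=E\big[1_{\mathcal A}1\{Q=a\}L_{u_0}(w)\{L_{u_*}(y)-1\}\big]$$

to the difference of the densities. The Gaussian integral of $L_bL_{b'}$ is $e^{\langle b,b'\rangle}$. Hence

$$\int\varphi^2=E\big[1_{\mathcal A\cap\mathcal A'}1\{Q=Q'\}e^{\langle u_0,u_0'\rangle}(e^\Lambda-1)\big]\le CM^{1/16-1/4}.$$

For large $M$, the variable $Q$ has at most $M^{1/16}$ values, so $\int|\varphi|\le CM^{-1/16}$. Adding $P(\mathcal A^c)$ gives $\delta\le C\log\log M/\log M$.

*Step 3: information.* Couple the two laws so that $Q$ agrees and the remaining coordinates disagree with probability $\delta$. Apply the chain rule with the indicator of disagreement. Since $\xi_*$ is independent of $(Q,W_0)$, we obtain

$$\mathrm I(Q;W_0,W_*)\le\mathrm I(Q;W_0)+H\{\mathrm{Bernoulli}(\delta)\}+\delta(\log M)^{3/4}.$$

The last two terms tend to zero uniformly. Finally,

$$2\,\mathrm I(Q;W_0)\le2h(W_0)-2h(\xi_0)=\log\det\{\mathrm{Id}+\operatorname{cov}(u_0)\}-\mathcal N(W_0).$$

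By interlacing, the log-determinant is at most $\sum_{m\le2M}\log(1+s_m)$. Since $Z$ is an affine function of $W_0$, data processing gives $\mathcal N(W_0)\ge\mathcal N(Z)$. ∎

### S2 | Proof of Proposition 1

Number the nodes in a true order. Fix a subspace $V^0\subset\mathcal H$ of finite dimension $d_0$, and finite-valued measurable functions $\psi_j$ on $\mathcal H$. Write $\psi_A=(\psi_j(X_j))_{j\in A}$. Put

$$q=q_k,\qquad d=q+d_0,\qquad \tau=q^{-3},\qquad L=q^5.$$

At each node, choose any $q$ linearly independent elements as in (1). All error terms below are uniform over these choices as $k\to\infty$.

Enlarge their span at node $i$ to a $d$-dimensional space containing $V^0$. Choose a $\Gamma_i$-orthonormal basis of this space that starts with a fixed $\Gamma_i$-orthonormal basis of $V^0$. Let $Z_i$ and $R_i$ be the vectors of inner products of this basis with $X_i-EX_i$ and $R_{i|A_i}$. Then $\operatorname{cov}(Z_i)=\mathrm{Id}$ and $\Omega_i=\operatorname{cov}(R_i)\le\mathrm{Id}$. By interlacing, the determinant ratio of the chosen elements is at least $\det\Omega_i$.

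*Step 1: short messages.* Choose functions $g_{ij}$, $j\in A_i$, so that each coordinate of $Z_i-R_i-\sum_jg_{ij}(X_j)$ has $L^2$ norm at most $\tau$. Define the integer vectors

$$Y_{ii}=\lfloor Z_i/\tau\rfloor,\qquad Y_{ij}=\lfloor g_{ij}(X_j)/\tau\rfloor,\qquad \widehat Y_i=\sum_{j\in A_i}Y_{ij}.$$

Let $Q_j$ consist of $\psi_j(X_j)$ and the residues modulo $L$ of all $Y_{ij}$ with $i=j$ or $j\in A_i$. Then $Q_j$ is a function of $X_j$, and $(Q_1,\ldots,Q_p)$ has $\exp\{O(q\log q)\}$ values. Moreover, $Q_{A_i}$ determines $\widehat Y_i$ modulo $L$.

Each coordinate $y$ of $Y_{ii}$ or $\widehat Y_i$ has $E|y|=O(q^3)$. Write $y=Lb+r$, where $r$ is a residue of smallest absolute value. Then $E|b|\le2E|y|/L=O(q^{-2})$. Comparison with the distribution on $\mathbb Z$ proportional to $q^{-2|b|}$ gives $H(b)=O(q^{-2}\log q)$. Summing over coordinates, we obtain

$$H(Y_{ii}\mid Y_{ii}\bmod L)+H(\widehat Y_i\mid\widehat Y_i\bmod L)=o(1).$$

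Therefore

$$\mathrm I(Q_i;Q_{A_i})\ge\mathrm I(Y_{ii};\widehat Y_i,\psi_{A_i})-o(1).\tag{4}$$

*Step 2: information in the order $\sigma$.* Let $\upsilon$ be independent and uniform on $[0,1)^d$. Put

$$\widetilde Z_i=\tau(Y_{ii}+\upsilon),\qquad \widetilde R_i=\widetilde Z_i-\tau\widehat Y_i,\qquad \widetilde\Omega_i=E(\widetilde R_i\widetilde R_i^{\mathsf T}),$$

and

$$\Delta_i=2\,\mathrm{KL}\{\mathcal L(\widetilde R_i,\psi_{A_i})\,\|\,N(0,\widetilde\Omega_i)\otimes\mathcal L(\psi_{A_i})\}.$$

The entropy $h(Z_i)$ is finite, because $Z_i$ contains independent nonsingular Gaussian noise. Averaging a density over cubes increases entropy, so $h(\widetilde Z_i)\ge h(Z_i)$. Hence

$$\begin{aligned}2\,\mathrm I(Y_{ii};\widehat Y_i,\psi_{A_i})&=2h(\widetilde Z_i)-2h(\widetilde Z_i\mid\widehat Y_i,\psi_{A_i})\\&\ge2h(Z_i)-2h(\widetilde R_i\mid\psi_{A_i})\\&=-\mathcal N(Z_i)-\log\det\widetilde\Omega_i+\Delta_i.\end{aligned}\tag{5}$$

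*Step 3: changing the order.* The sum $\sum_i\mathrm I(Q_i;Q_{A_i})$ equals $\sum_iH(Q_i)-H(Q_1,\ldots,Q_p)$, which does not depend on the order. It is therefore at most $\sum_i\mathrm I(Q_1,\ldots,Q_{i-1};X_i)$.

Lemma 1 applies with $M=q_{k+1}/2$, because $(\log M)^{3/4}$ is of order $q^{3/2}$. Combine it with (4) and (5). The terms $\mathcal N(Z_i)$ cancel, leaving

$$\sum_i(\Delta_i-\log\det\widetilde\Omega_i)\le\Phi(q_{k+1})+o(1).\tag{6}$$

*Step 4: removing the discretization.* Each coordinate of $\widetilde R_i-R_i$ has $L^2$ norm at most $(p+2)\tau$. Thus $\|\widetilde\Omega_i-\Omega_i\|=O(q^{-5/2})$, and every eigenvalue of $\widetilde\Omega_i$ is at most $1+O(q^{-5/2})$.

Since $\log(q_{k+1}^3)\le q_k^3$ and $\log^*27=3$, we have

$$\log^*q_k\le k+2.\tag{7}$$

The right side of (6) is therefore $O(k)=o(\log q)$. As $\Delta_i\ge0$, every eigenvalue of $\widetilde\Omega_i$ is at least $q^{-1/2}$ for large $k$. It follows that $\Omega_i\ge\{1-O(q^{-2})\}\widetilde\Omega_i$, and so

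$$\sum_i\log\det\Omega_i+\Phi(q_{k+1})\ge\sum_i\Delta_i-o(1).\tag{8}$$

Because the chosen elements were arbitrary, each $\Gamma_{i|A_i}$ is injective and $T(\sigma;q_k)$ is finite for large $k$. The score is nonpositive and nonincreasing in $q$, so it is finite for all $q$.

By data processing, $\Delta_i$ can only decrease if we keep just the first $d_0$ coordinates of $\widetilde R_i$. These converge in $L^2$, uniformly over our choices, to the fixed vector $R_i^0$ of coordinates of $R_{i|A_i}$ on $V^0$. Lower semicontinuity and (8) give

$$\liminf_k\{T(\sigma;q_k)+\Phi(q_{k+1})\}\ge2\sum_i\mathrm{KL}\{\mathcal L(R_i^0,\psi_{A_i})\,\|\,N(0,\operatorname{cov}R_i^0)\otimes\mathcal L(\psi_{A_i})\}.$$

Let the spaces $V^0$ increase to a dense subspace, and let the $\psi_j$ refine so as to generate the Borel sets. The right side tends to $G(\sigma)$. ∎

### S3 | Proof of Theorem 1

For a true order, $R_{i|A_i}=\varepsilon_i$. The min–max principle then gives $T(\sigma^0;q)=-\Phi(q)$. Hence

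$$\bar T_K(\sigma)-\bar T_K(\sigma^0)=\frac1K\sum_{k\le K}\{T(\sigma;q_k)+\Phi(q_{k+1})\}-\frac{\Phi(q_{K+1})-\Phi(q_1)}K.$$

Proposition 1, the bound $\Phi\le F$, and (7) prove (2).

It remains to show that $G(\sigma)=0$ forces $\sigma$ to be true. We adapt the classical argument for normal conditionals (see Arnold et al., 1999). Let $j$ be the last node of $\sigma$. If $G(\sigma)=0$, then $X_j$ is conditionally Gaussian given all other nodes, with the injective covariance $\Sigma=\Gamma_{j|A_j}$.

Suppose $j$ has a child. Number the nodes in a true order, let $l$ be the last child of $j$, and put $U=(X_i)_{i<l,\,i\ne j}$. The nodes after $l$ are conditionally independent of $X_j$ given $(X_l,U)$. Thus, for some measurable $g$ and $w$,

$$X_j\mid X_l,U\sim N(g(X_l,U),\Sigma),\qquad X_l\mid X_j,U\sim N(f_{lj}(X_j)+w(U),\Gamma_{\varepsilon_l}).$$

Translate $X_j$ by $a=\Sigma v$ and $X_l$ by $b=\Gamma_{\varepsilon_l}v'$. Each translation preserves the null sets of $\mathcal L(X_j,X_l,U)$. Computing the density of the combined translation in both orders gives, almost everywhere,

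$$\langle v',f_{lj}(x)-f_{lj}(x-a)\rangle=\langle v,g(y,u)-g(y-b,u)\rangle.$$

Replace $x$ by $x+a$ and subtract. Then

$$\langle v',f_{lj}(x+a)-2f_{lj}(x)+f_{lj}(x-a)\rangle=0$$

almost everywhere. The law of $X_j$ has full support, $f_{lj}$ is continuous, and $\Sigma$ has dense range. The identity therefore holds for all $x$, $a$ and $v'$. So $f_{lj}$ is affine, contrary to Assumption 1.

Thus $j$ has no child. Deleting it and using induction shows that $\sigma$ is true. ∎

### S4 | Proof of Lemma 2

Label the coordinates in $J$ as pairs $(Z_m',Z_m'')$, for $m\in I\cup\{0\}$. Let $\Psi(z)=P\{|N(0,1)|\le|z|\}$. This function is even, and $\Psi(Z_m')$ is uniform. For $m\in I$, put

$$\widetilde Z_m=\begin{cases}Z_m,&\Psi(Z_m')\le t_m,\\ Z_m\operatorname{sign}(Z_m'Z_m''),&\text{otherwise.}\end{cases}$$

The vector $\widetilde Z$ is standard normal for every $t$.

Split $I$ into $D$ groups of size $D$. In each group, record the position and sign of the coordinate of $\widetilde Z$ with the largest absolute value. The record $\nu$ is uniform on $n'=(2D)^D$ values. Set

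$$\ell=\log n',\qquad \alpha=\sqrt{2\ell}+2\ell^{1/4},\qquad \varpi=a/\alpha^2,\qquad \zeta=\operatorname{sign}(Z_0'Z_0'')\,1\{\Psi(Z_0')\le\varpi\}.$$

Here $\varpi<1$ for large $D$. Let $U^t$ equal $\alpha\zeta$ in coordinate $\nu$ and zero elsewhere.

Part (a) follows because $\zeta$ is independent of $\nu$ and $E\zeta^2=\varpi$. Continuity holds because $U^t$ is bounded and $P(U^t\ne U^{t'})\le\sum_m|t_m-t'_m|$. For (c), flipping $Z_m$ relabels the records, and flipping $Z_0''$ negates $\zeta$. For (d), flip a pair $(Z_m',Z_m'')$, or flip $(Z_m,Z_m')$ when $t_m=0$.

To prove (b), put $W=U^t+\xi$ and $\mu_j=E(\widetilde Z\mid\nu=j)$. By symmetry, $\sum_j\mu_j=0$ and $\|\mu_j\|^2=Db^2$. Here $b$ is the expected maximum of $D$ independent absolute standard normal variables, for which $b=\sqrt{2\log D}+O(1)$. Consider the predictor

$$\widehat Z=\sum_j\mu_j1\{|W_j|>\theta\},\qquad \theta=\sqrt{2\ell}+\ell^{1/4}.$$

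Let $p_0=P(|\xi_1|>\theta)$, $p_1=P(|\alpha+\xi_1|>\theta)$ and $\delta=p_1-p_0\in[0,1]$. Gaussian tail bounds give

$$n'p_0\le e^{-\ell^{3/4}},\qquad 1-p_1\le e^{-\sqrt\ell/2}.$$

Given $(\nu,\zeta)$, the indicators in $\widehat Z$ are independent of each other and of $\widetilde Z$, and the conditional mean of $\widehat Z$ is $|\zeta|\delta\mu_\nu$. Therefore

$$E\langle\widetilde Z,\widehat Z\rangle=Db^2\varpi\delta,\qquad E\|\widehat Z\|^2\le Db^2\{\varpi\delta^2+n'p_0+\varpi(1-p_1)\}.$$

Using $2\delta-\delta^2\ge\delta$ and $1/\varpi=O(\ell)$, we obtain

$$\begin{aligned}E\|E(\widetilde Z\mid W)\|^2&\ge2E\langle\widetilde Z,\widehat Z\rangle-E\|\widehat Z\|^2\\&\ge a\frac{Db^2}{\alpha^2}\{\delta-(1-p_1)-n'p_0/\varpi\}\\&\ge a\{1-C_c(\log D)^{-1/2}\}.\end{aligned}$$

The law of $(\widetilde Z,W)$ does not depend on $t$. Permuting the groups, and the coordinates within groups, shows that all $n$ coordinates contribute equally to the left side. When $t_m=1$, we have $\widetilde Z_m=Z_m$, which proves (b). ∎

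### S5 | Proof of Theorem 2

Write $\Gamma=\sum_m\lambda_me_m\otimes e_m$, with $\lambda_1\ge\lambda_2\ge\cdots>0$, and let $X_1=\sum_m\sqrt{\lambda_m}Z_me_m$. We identify functions of $Z$ with functions of $X_1$. Two auxiliary lemmas let us pass from the discontinuous maps of Lemma 2 to members of $\mathscr H$.

**Lemma S1** *For vectors $u$ and $\bar u$ of the same finite or infinite length, $|r_m(u)-r_m(\bar u)|\le9\|u-\bar u\|_2^{1/3}$.*

*Proof.* Put $\Delta=\|u-\bar u\|_2$, and assume $0<\Delta<\infty$. By Pinsker's inequality, the laws of $(Z,u+\xi)$ and $(Z,\bar u+\xi)$ are within $\Delta/2$ in total variation.

The number $1-r_m$ is the minimum mean squared error for predicting $Z_m$. Clipping $Z_m$ to $[-b,b]$ moves it by at most $\sqrt3/b$ in $L^2$, and so changes this error by at most $2\sqrt3/b$. For the clipped variable, the optimal predictors lie in $[-b,b]$, so the two errors differ by at most $2b^2\Delta$. The total is at most $4\sqrt3/b+2b^2\Delta$. Take $b=\Delta^{-1/3}$. ∎

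**Lemma S2** *For the Gaussian kernel, $\mathscr H$ is dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on $\mathcal H$. Moreover, let $U^t$ be an $L^2$-continuous family of $\mathbb R^n$-valued functions of $X_1$, indexed by a compact set, with $E\{U^t(U^t)^{\mathsf T}\}=\beta\,\mathrm{Id}$ and $\beta>0$. For every $\eta>0$, there is a norm-continuous family $u^t\in\mathscr H^n$ with the same second moment matrix and with $\sup_t\|u^t-U^t\|_2\le\eta$. It inherits every identity $U^t\circ g=OU^t$ in which $g$ is a flip and $O$ is an orthogonal matrix.*

*Proof.* Suppose $\phi\in L^2(\mu)$ is orthogonal to $\mathscr H$. For every $y$, the entire function

$$z\mapsto\int\phi(x)e^{-\gamma\|x\|^2+z\langle x,y\rangle}\,d\mu(x)$$

vanishes on the real line, and hence everywhere. The finite signed measure $\phi e^{-\gamma\|\cdot\|^2}\mu$ therefore has zero Fourier transform, so $\phi=0$.

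Expanding $e^{2\gamma\langle x,y\rangle}$ shows that the products of $e^{-\gamma\|x\|^2}$ with monomials in the coordinates $\langle x,e_m\rangle$ span a dense subspace of $\mathscr H$. Let $P$ be the $L^2$ projection onto the span of finitely many of them. Flips act unitarily on $L^2$ and preserve each such function up to sign, so they commute with $P$.

As the span increases, $PU^t\to U^t$ uniformly in $t$, by compactness. Put

$$\Sigma_t=E\{PU^t(PU^t)^{\mathsf T}\},\qquad u^t=\sqrt\beta\,\Sigma_t^{-1/2}PU^t.$$

For a large enough span, this has the required moments and accuracy. It is continuous in $\mathscr H^n$ because the span is finite-dimensional. If $U^t\circ g=OU^t$, then $PU^t$ satisfies the same identity and $O$ commutes with $\Sigma_t$. Hence $u^t\circ g=Ou^t$. ∎

*Step 1: block sizes.* Starting from a large even integer $D_1$, define

$$D_{k+1}=(2D_k)^{D_k/2},\qquad n_k=D_k^2,\qquad a_k=c(1-2^{-k}),\qquad \beta_k=a_k/n_k.$$

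Put $\bar n_k=n_1+\cdots+n_k$. Then $n_{k+1}=(2D_k)^{D_k}$ and $\log D_{k+1}\ge D_k$. We take $D_1$ so large that $C_c(\log D_k)^{-1/2}\le2^{-k-1}$ for all $k$.

Step 2 will place disjoint index sets $I_k$ and $J_k$, with $|I_k|=n_k$, $|J_1|=2n_1$ and $|J_{k+1}|=2n_k+2$. Split $J_1$ into pairs, and let $U_1=(\sqrt{\beta_1}Z_j'Z_j'')_{j\le n_1}$. This vector has second moment matrix $\beta_1\mathrm{Id}$ and satisfies Lemma 2(c) and (d) with $I=\emptyset$.

For $k\ge1$, let $U_{k+1}^t$ be given by Lemma 2 with $D=D_k$, $a=a_{k+1}$, $I=I_k$ and $J=J_{k+1}$. Its second moment matrix is $\beta_{k+1}\mathrm{Id}$. Since $a_{k+1}(1-2^{-k-1})\ge a_k$,

$$r_m(U_{k+1}^t)\ge\beta_k\qquad\text{if }m\in I_k\text{ and }t_m=1.\tag{9}$$

From now on, $t$ ranges over $[0,1]^{I_\infty}$, where $I_\infty=\bigcup_kI_k$.

*Step 2: placing and smoothing the blocks.* Choose any $J_1$, and put $\eta_1=1$. At stage $k$, the indices on which $U_k^t$ depends have already been placed. Let $u_k^t$ be its approximation from Lemma S2, with tolerance $\eta_k$.

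Write $u_{\le k}^t=(u_1^t,\ldots,u_k^t)$. Let $b_k^2<\infty$ be the supremum over $t$ of the sum of the squared $\mathscr H$-norms of its coordinates. Since $\|\kappa(\cdot,x)-\kappa(\cdot,y)\|^2\le2\gamma\|x-y\|^2$, the map $u_{\le k}^t$ is Lipschitz with constant $L_k=\sqrt{2\gamma}\,b_k$.

Choose $\delta_k>0$ so small that

$$\delta_k+L_k(18\lambda_1\bar n_k\delta_k^{1/3})^{1/2}\le2^{-k}/\sqrt{\bar n_k}.\tag{10}$$

Next choose $m_k$, larger than all indices placed so far, such that

$$L_k^2\sum_{m>m_k}\lambda_m\le\delta_k^2/4,\qquad b_k^2\lambda_{m_k}\le2^{-k}.\tag{11}$$

Then choose $\eta_{k+1}>0$ such that

$$\eta_{k+1}\le\min(\eta_k/2,\delta_k/4),\qquad 9\eta_{k+1}^{1/3}\le\beta_k-\frac{\beta_k}{1+\beta_k}.\tag{12}$$

Finally, place $I_k$ and $J_{k+1}$ above $m_k$. This completes stage $k$.

*Step 3: the model.* Assign the coordinates of $u_k^t$ to the indices in $I_k$, and assign zero to the indices outside $I_\infty$. Call the resulting sequence $u^t$. Put $\beta(m)=\beta_k$ on $I_k$ and $\beta(m)=0$ outside $I_\infty$. Define

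$$W=u^t(X_1)+\xi,\qquad X_2=\sum_m\Big\{\frac{\lambda_m}{1+\beta(m)}\Big\}^{1/2}W_me_m.$$

By (11), this is a model of Definition 1 with $\|B_{21}\|_{\mathrm{HS}}^2\le\sum_k2^{-k}=1$. Its regression function is bounded and nonconstant, and hence not affine. Its error covariance is

$$\Gamma_{2|1}=\sum_m\frac{\lambda_m}{1+\beta(m)}\,e_m\otimes e_m,\tag{13}$$

which is injective. So Assumption 1 holds.

Different blocks $U_k^t$ depend on disjoint sets of coordinates, and all their flip symmetries pass to the $u_k^t$. In particular, some flip within $J_k$ negates $u_k^t$ and fixes every other block. The blocks are thus centred and mutually uncorrelated. It follows that $\Gamma_2=\Gamma$. The same flips show that $W$ is uncorrelated with $Z_m$ for $m\in I_\infty$.

Suppose a flip $g$ satisfies $u^t\circ g=Ou^t$ for a permutation $O$. Then $(gZ,OW)$ has the same law as $(Z,W)$. Lemma 2(d), and invariance under flips of unused coordinates, therefore give

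$$E(Z_m\mid W)=0\qquad\text{if }m\notin I_\infty\text{ or }t_m=0.\tag{14}$$

Hence $X_1$ and $X_2$ are uncorrelated. By Lemma 2(c), the law of $E(Z\mid W)$ is invariant under flipping any single coordinate in $I_\infty$. Its covariance is therefore diagonal. By the density statement in Lemma S2, $\Pi_{\{2\}}$ is conditional expectation given $W$. Thus

$$\Gamma_{1|2}=\sum_m\lambda_m\{1-r_m(u^t)\}\,e_m\otimes e_m.\tag{15}$$

*Step 4: matching the operators.* Let $X^{[k]}$ be the projection of $X_1$ onto $e_1,\ldots,e_{m_k}$, and consider

$$\bar u=\big(u_{\le k}^t(X^{[k]}),\,U_{k+1}^t,\,U_{k+2}^t,\ldots\big),$$

with its blocks placed as in $u^t$. By (11) and (12), $\|u^t-\bar u\|_2\le\delta_k$. The blocks of $\bar u$ after the $k$th depend only on coordinates above $m_k$. For $m\le m_k$, deleting them does not change $r_m(\bar u)$. Two applications of Lemma S1 give

$$0\le r_m(u^t)-r_m(u_{\le k}^t)\le18\delta_k^{1/3}\qquad(m\le m_k).\tag{16}$$

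The function $t\mapsto r_m(u_{\le k}^t)$ depends on finitely many coordinates and is continuous by Lemma S1. Hence its uniform limit $r_m(u^t)$ is continuous in the product topology.

Put $r_m^\circ=\beta(m)/\{1+\beta(m)\}$, and let $m\in I_k$. If $t_m=0$, then (14) gives $r_m(u^t)=0<r_m^\circ$. If $t_m=1$, then (9), (12) and Lemma S1 give

$$r_m(u^t)\ge r_m(u_{k+1}^t)\ge r_m^\circ.$$

Consider the continuous map that replaces each $t_m$ by $t_m+r_m^\circ-r_m(u^t)$, clipped to $[0,1]$. It has a fixed point. At that point, $r_m(u^t)<r_m^\circ$ would force $t_m=1$, and $r_m(u^t)>r_m^\circ$ would force $t_m=0$. Both cases have just been excluded. So $r_m(u^t)=r_m^\circ$ on $I_\infty$, and (14) gives the same equality elsewhere.

Fix this $t$ and drop it from the notation. Comparing (13) with (15) completes the proof of (a).

*Step 5: the signal rate.* The ratios $s_{2,m}$ are the decreasing numbers $\beta_k$, with multiplicities $n_k$. For $q\le\bar n_k$, we have $F(q)\le a_1+\cdots+a_k\le ck$. If $k\ge2$ and $q>\bar n_{k-1}$, then

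$$\log^*q\ge\log^*D_{k-1}\ge k-2+\log^*D_1\ge k.$$

Also $\log^*q\ge1$ for $q\ge2$. This proves (b), and hence $\rho\le c$.

*Step 6: the gap.* By the chain rule,

$$G=2\,\mathrm{KL}\{\mathcal L(R_{1|2},X_2)\,\|\,N(0,\Gamma_{1|2})\otimes N(0,\Gamma)\}.$$

Let $R=\{Z_m-E(Z_m\mid W)\}_{m\le m_k}$, and let $W_{\le k}=u_{\le k}+\xi_{\le k}$ collect the coordinates of $W$ in $I_1\cup\cdots\cup I_k$. Exactly the blocks $I_1,\ldots,I_{k-1}$ lie below $m_k$. Therefore

$$\det\operatorname{cov}(R)\,\det\operatorname{cov}(W_{\le k})=(1+\beta_k)^{n_k}.$$

With the convention $h=-\infty$ for a law without a density, data processing gives

$$G\ge(m_k+\bar n_k)\log(2\pi e)+n_k\log(1+\beta_k)-2h(R,W_{\le k}).\tag{17}$$

Define

$$\widehat Z=R+E(Z_{\le m_k}\mid W_{\le k}),\qquad \widehat\xi=W_{\le k}-u_{\le k}\Big(\sum_{m\le m_k}\sqrt{\lambda_m}\widehat Z_me_m\Big).$$

The map $(R,W_{\le k})\mapsto(\widehat Z,\widehat\xi)$ is a composition of two shears, so it preserves differential entropy. By orthogonality,

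$$E\|\widehat Z\|^2=\sum_{m\le m_k}\{1-r_m(u)+r_m(u_{\le k})\}\le m_k.$$

Moreover, $E(\widehat Z_m-Z_m)^2=r_m(u)-r_m(u_{\le k})$, which vanishes outside $I_\infty$. Equations (16), (11) and (10) now give $\|\widehat\xi-\xi_{\le k}\|_2\le2^{-k}/\sqrt{\bar n_k}$. Hence $E\|\widehat\xi\|^2\le\bar n_k+3\cdot2^{-k}$.

Every $d$-dimensional random vector $V$ satisfies $2h(V)\le d\log(2\pi)+E\|V\|^2$. Applying this to $(\widehat Z,\widehat\xi)$ in (17) gives

$$G\ge n_k\log(1+a_k/n_k)-3\cdot2^{-k}.$$

The right side tends to $c$, so $G\ge c$. By (a), both orders have the same score $\bar T_K$, and Theorem 1 yields $G\le\rho\le c$. This proves (c). ∎

### S6 | Proof of Theorem 3

If $c<g$, return the lexicographically first order that minimizes $\bar T_K$ for all large $K$. By Theorem 1, this order exists and is true.

If $c\ge g$, take the model of Theorem 2 with $\rho=G=g$. Add $p-2$ independent isolated nodes with law $N(0,\Gamma)$. Including these nodes among the predictors changes no residual, so $\rho$ and $G$ are unchanged. Exchanging labels 1 and 2 gives a second model in the class with the same array $(\Gamma_{i|A})$. The two models have no true order in common, so every function of the array fails on at least one of them. ∎
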